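# THE EXACT CONSTANT FOR CHOOSING A DELTA-SEQUENCE AT ALMOST EVERY POINT, FOR UNKNOWN SMOOTHNESS BELOW ONE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,\dots,X_n$ be a sample from a density $f$ on $R^1$, and consider the estimates

$$f_n(x;t)=(t/n)\sum_{i=1}^n K(t(x-X_i)),\tag{1.1}$$

where $K$ is bounded and symmetric, has compact support, and integrates to one. Woodroofe [13] showed, for suitable $K$, that $t$ can be chosen from the data with no asymptotic loss in mean square error, even though the order $\alpha\le2$ of the smoothness of $f$ at $x$ is unknown. For $\alpha<2$ his hypothesis requires

$$f(x+y)=f(x)+cy+(g^{\pm}+o(1))|y|^\alpha\quad\text{as }y\to0^\pm,\qquad g^++g^-\ne0.\tag{1.2}$$

We will see that (1.2) can hold at only countably many points. What replaces his theorem at the typical points of a rough density? We weaken (1.2) to the finiteness of

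$$L_\alpha(x)=\limsup_{y\to x}|f(y)-f(x)|/|y-x|^\alpha$$

for some unknown $\alpha\in(0,1)$, which may vary with $x$, and we ask for the best constant that can be guaranteed at almost every $x$.

Write $a=a(\alpha)=\alpha/(2\alpha+1)$. For estimates $T_n$ and $p\ge1$, put

$$\mathcal R_p(T;x,\alpha)=\limsup_{n\to\infty}\,(n/\log\log n)^{a}\,\{E|T_n(x)-f(x)|^p\}^{1/p}.$$

Define

$$\chi(r)=\begin{cases}\frac12+r,&0<r\le\frac14,\\ 1-(1-\sqrt r)^2,&\frac14\le r\le1,\\ 1,&r\ge1,\end{cases}\qquad C_p(\alpha)=\left[\frac{2pa}{\kappa_\alpha\,\chi(pa)}\right]^{a},\tag{1.3}$$

where $\kappa_\alpha=4\alpha^2/[(\alpha+1)(2\alpha+1)]$. For each $p\ge1$ we construct a data-dependent $\hat\tau_n$ with the following property. For every density $f$, almost every $x$ with $f(x)>0$, and every $\alpha\in(0,1)$ with $L_\alpha(x)<\infty$, the estimate $T_n(x)=f_n(x;\hat\tau_n)$ satisfies

$$\mathcal R_p(T;x,\alpha)\le C_p(\alpha)\,f(x)^a\,L_\alpha(x)^{1-2a}.\tag{1.4}$$

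We then show that no estimate, of the form (1.1) or otherwise, can lower $C_p$ in this statement by a fixed factor on any interval of exponents. For mean square error the formula for the constant changes at $\alpha=1/6$.

If $\alpha$ is known, the rate $n^{-a}$ is available. If it is not, then at a prescribed point $n$ must in general be replaced by $n/\log n$, as Lepski [10] and Brown and Low [1] showed in the minimax sense. Exact constants for that problem were found by Lepski and Spokoiny [12] and, for densities in Sobolev classes, by Butucea [3]. The pointwise bounds for the locally adaptive methods of [6] and [11] carry the same logarithm. Pooling neighboring statistics can remove it from integrated risks (Hall, Kerkyacharian and Picard [7]) and from risks averaged over large enough shrinking neighborhoods (Cai and Low [4]). Those results do not bound the risk at individual points. Our asymptotics, like those of [13], are for a fixed $f$; see [2] for a comparison with the minimax view.

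The function $\chi$ comes from a different problem. Suppose that $B^{1-\beta}$ out of $B$ normal means equal $(2r\log B)^{1/2}$ and the rest vanish. For $r<1$, their presence can be detected if $\beta<\chi(r)$ and cannot if $\beta>\chi(r)$. This is the boundary of Ingster [8] and of Donoho and Jin [5].

Informally, it enters as follows. Spikes in $f$ which occupy much less than a fraction $1/\log n$ of the line may be ignored, by the Borel–Cantelli lemma. A spike which matters therefore has about $(\log n)^{s-1}$ companions among its $B=(\log n)^s$ neighboring sites. If the companions cannot be detected, then $x$ might lie in a flat stretch of $B$ sites. There a false alarm can be afforded only with probability $B^{-r}$, where $r=pa$, so the threshold must be $(2r\log B)^{1/2}$. Companions of that size stay hidden until $s=1/\chi(r)$.

Section two contains three elementary lemmas, and Section three a test for sparse means. The bound (1.4) is proved in Section four and its optimality in Section five.

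**2. Preliminaries.** Densities are Borel functions defined at every point, and estimates are jointly Borel in $x$ and the sample. Following [13], we write $Y_n=O_E(c_n)$ if $E|Y_n|^k=O(c_n^k)$ for every $k\ge1$.

LEMMA 2.1. *The set of $x$ at which* (1.2) *holds for some $\alpha\in(0,2)$ is countable.*

PROOF. Let $\Delta(x,y)=f(x+y)+f(x-y)-2f(x)$. If (1.2) holds and $0<\eta<1$, then as $y\to0^+$

$$y^{-\alpha}\Delta(x,\eta y)\to(g^++g^-)\eta^\alpha,\qquad y^{-\alpha}\Delta(x\pm y,\eta y)\to g^\pm[(1+\eta)^\alpha+(1-\eta)^\alpha-2].$$

The second limit is $O(\eta^2)$. Hence there are positive rationals $\eta,\delta$ such that $|\Delta(x',\eta|x-x'|)|<|\Delta(x,\eta|x-x'|)|$ whenever $0<|x-x'|<\delta$. Two points with the same pair $(\eta,\delta)$ must be at least $\delta$ apart. ∎

For $r>0$ we set

$$s=1/\chi(r),\qquad \rho=rs,\qquad q=\min(4\rho,s).\tag{2.1}$$

Thus $1\le s<2$, and $C_p(\alpha)=(2\rho/\kappa_\alpha)^a$ when $r=pa$.

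LEMMA 2.2. *We have*

$$s-1-(\sqrt q-\sqrt\rho)_+^2=(s-q)/2,\qquad s=\sup_{0<\theta\le1}(1+\theta)(1-\theta\rho).$$

PROOF. If $r\le\frac14$, then $q=4\rho$ and $s=2(1-\rho)$, and the supremum is attained at $\theta=1$. If $\frac14<r<1$, then $q=s=(1+\rho)^2/(4\rho)$ and $s-1=s(1-\sqrt r)^2$, and the supremum is attained at $\theta=(1-\rho)/(2\rho)$. If $r\ge1$, then $q=s=1\le\rho$, and the supremum is approached as $\theta\to0$. ∎

A star on $P$ or $E$ will mean that the sample size has been replaced by a Poisson variable with mean $n$.

LEMMA 2.3. *There is an absolute constant $c_0$ such that $P(F)\le c_0P^*(F)$ whenever $F$ depends only on the observations falling in an interval of probability $\pi\le\frac12$.*

PROOF. Given that $k$ observations fall in the interval, their law is the same in both models. The ratio of the two probabilities of this count is the Poisson$(n-n\pi)$ probability of $n-k$ divided by the Poisson$(n)$ probability of $n$. By Stirling's formula this ratio is bounded. ∎

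**3. A test for sparse means.** In this section and the next,

$$J=\log n,\qquad \ell=\log J,\qquad \epsilon=\ell^{-1/4}.$$

A quantity is *negligible* if it is $O(J^{-A})$ for every $A$. The letter $\Theta$ denotes a factor $e^{O(\sqrt\ell)}$, not always the same. Since $J^\epsilon=\exp(\ell^{3/4})$, every fixed positive power of $J^\epsilon$ dominates $\Theta$. We write $Z$ for a standard normal variable and $\bar\Phi(y)=P(Z>y)$.

We need a test which reaches the detection boundary when the null means are merely small rather than zero. As in [5], it counts exceedances of a high level. We modify the count so that small means have almost no effect on its expectation.

Fix $p\ge1$ and $r\in(0,p]$. Let $B$ be the power of two in $[J^{s+\epsilon},2J^{s+\epsilon})$, let $d$ be the least even integer not below $\ell^{1/3}$, and put

$$z=1+(2\rho\ell)^{1/2},\qquad \zeta=(2q\ell)^{1/2},\qquad c_n=J^{(s-q)/2+3\epsilon/4}.$$

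Let $w_0$ be the indicator of $\{\zeta+\frac12\le|y|\le3\ell+\frac12\}$ convolved with $d+2$ centered uniform densities of width $1/(d+2)$. Then $0\le w_0\le1$, $w_0=1$ on $\zeta+1\le|y|\le3\ell$, and $w_0$ vanishes off $\zeta\le|y|\le3\ell+1$. For large $n$ we also have $|w_0^{(i)}|\le\ell^i$ for $i\le d+1$.

Let $w$ be the result of applying the operator $g\mapsto yg-g'$ to $w_0$ a total of $d$ times. By induction, $|w|\le(5\ell)^d$ and $|w'|\le\ell(5\ell)^d$. So the supremum and the total variation of $w$ are at most $\Theta$. Integration by parts (Stein's identity) gives

$$Ew(\mu+Z)=\mu^dG(\mu)\ge0,\qquad\text{where }G(\mu)=Ew_0(\mu+Z).\tag{3.1}$$

Call $(Y_1,\dots,Y_B)$ *loud* if $\max|Y_i|>\ell$ or $\sum w(Y_i)>c_n$.

LEMMA 3.1. *Let $Y_1,\dots,Y_B$ be independent, and let the distribution functions of the $Y_i-\mu_i$ differ from that of $Z$ by a uniformly negligible amount. Then, uniformly in $r$ and the $\mu_i$:*

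(i) *if $\max|\mu_i|\le J^{-\epsilon/3}$, the probability of being loud is negligible;*

(ii) *if $|\mu_i|\ge z$ for at least $B/(J\ell^5)$ indices, the probability of not being loud is negligible.*

PROOF. If some $|\mu_i|>2\ell$, then (ii) is clear, so suppose that all $|\mu_i|\le2\ell$. Put $V=\sum w(Y_i)$ and $V_0=\sum\mu_i^dG(\mu_i)$. By (3.1) and the bound on the variation of $w$, we have $EV=V_0+o(1)$.

For $1\le|\mu|\le2\ell$,

$$G(\mu)\ge\bar\Phi(\zeta+1-|\mu|)-\bar\Phi(\ell)\ge\tfrac12\bar\Phi(\zeta+1-|\mu|)\ge\bar\Phi(\zeta-|\mu|)/\Theta.\tag{3.2}$$

For $|\mu|\le1$ we have $\bar\Phi(\zeta-|\mu|)\le\Theta J^{-q}$. Thus in both cases $P(|\mu+Z|\ge\zeta)\le\Theta\,(J^{-q}+\mu^dG(\mu))$, and therefore

$$\operatorname{Var}V\le\Theta\,(J^{s-q+\epsilon}+V_0).$$

Since $q\le s$, Bernstein's inequality shows that $|V-EV|\le\frac13\max(c_n,V_0)$ except with probability $2\exp(-J^{\epsilon/2}/\Theta)$, which is negligible.

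In case (i), $V_0\le BJ^{-\epsilon d/3}\to0$, and $P(\max|Y_i|>\ell)$ is negligible. In case (ii), (3.2) and Lemma 2.2 give

$$V_0\ge J^{s+\epsilon-1-(\sqrt q-\sqrt\rho)_+^2}/\Theta=J^{(s-q)/2+\epsilon}/\Theta\ge2c_n.$$

Both assertions follow. ∎

**4. Attaining the constant.** Our rule compares estimates at different scales, as in [10] and [11], but accepts a moderate discrepancy only when neighboring sites confirm it. The comparisons use the extremal functions $\phi_\beta(y)=(1-|y|^\beta)_+$ of [9] and [12], for which $\int\phi_\beta^2=\kappa_\beta$.

Let $\phi_{\beta,b}$ be the probability density proportional to $\phi_\beta(y/b)$. Consider the functions

$$K(y)-\tfrac12K(y/2)\qquad\text{and}\qquad\phi_{\beta,b}(y)-2^{-k}K(2^{-k}y),\tag{4.1}$$

where $\beta\in(0,1)$ and $b\in[1,2]$ are rational and $k\ge1$ is an integer. All have integral zero. Discard any which vanish almost everywhere, scale the others so that $\int\psi^2=1$, and arrange them in a sequence. Put $N_j=\lceil\log\log j\rceil$. Let $\Psi_j$ consist of those among the first $N_j$ which are bounded by $N_j$ and vanish outside $(-N_j/2,N_j/2)$.

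A *level* is an integer $j$ with $n^{1/4}\le2^j\le ne^{-\sqrt J}$, and $j_0$ is the lowest level. All levels are of the order of $J$. At level $j$ we use the test of Section three with

$$r=r_j=(p/2)\log(n2^{-j})/\log n,$$

and we attach the subscript $j$ to its parameters. We also put

$$\lambda_j=1+[2(\rho_j+2p\epsilon)\ell]^{1/2}.$$

Let $\hat v$ be $f_n(x;e^{\sqrt J})$ rounded up to a multiple of $e^{-\ell^2}$, or $1$ if this is not positive. For $\psi\in\Psi_j$ define

$$Y_{j\psi}(y)=\Big(\frac{2^j}{n\hat v}\Big)^{1/2}\sum_{i}\psi(2^j(y-X_i)).$$

The *sites* of level $j$ are the points $x+iN_j2^{-j}$, $i$ an integer. Starting from the origin, divide the line into half-open *blocks* of length $B_jN_j2^{-j}$, and group these into *superblocks* of $j^5$ consecutive blocks. A block is loud for $\psi$ if the values of $Y_{j\psi}$ at its $B_j$ sites are loud. There is an *alarm* at level $j$ if, for some $\psi\in\Psi_j$, either

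(a) $|Y_{j\psi}(x)|>J$; or

(b) $|Y_{j\psi}(x)|>\lambda_j$, the block of $x$ is loud, and at least $j^2$ blocks in the superblock of $x$ are loud.

Let $\hat\jmath$ be the highest level with an alarm, or $j_0$ if there is none, and let $M=\lceil\log\log\ell\rceil$. Finally, let $\hat\tau_n$ be the first of

$$2^{\hat\jmath},\qquad2^{\hat\jmath+M},\qquad2^{\hat\jmath+2M}\tag{4.2}$$

which gives the median of the three values of $f_n(x;\cdot)$. For small $n$ put $\hat\tau_n=1$.

THEOREM 4.1. *Let $p\ge1$, let $K$ be as in* (1.1), *and define $\hat\tau_n$ by* (4.2). *For every density $f$ there is a Lebesgue null set outside which $T_n(x)=f_n(x;\hat\tau_n)$ satisfies* (1.4) *whenever $f(x)>0$, $0<\alpha<1$, and $L_\alpha(x)<\infty$.*

The null set comes from the following lemma, which involves neither $n$ nor $\alpha$. Given $j$ and $\psi\in\Psi_j$, put $\gamma(y)=|\int\psi(2^j(y-u))f(u)\,du|$. Let $B$ be any power of two in $[j\log^4j,\,j^3]$, and form blocks and superblocks with $B$ in place of $B_j$. Call a block *rich* if $\gamma(y)\ge\gamma(x)$ at no fewer than $m=\lfloor B/(j\log^4j)\rfloor$ of its sites $y$.

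LEMMA 4.1. *For almost every $x$, all large $j$, and all such $\psi$ and $B$, the block of $x$ is rich and its superblock contains at least $j^2$ rich blocks.*

PROOF. Fix $j,\psi,B$, a superblock, and a translate of the lattice of sites. Let the score of a block be the $m$th largest value of $\gamma$ at its sites. Remove the sites at which $\gamma$ exceeds the score of their block. Remove also the blocks whose scores exceed the $j^2$th largest score. Every remaining site has the asserted property, and the proportion removed is at most $(j\log^4j)^{-1}+j^{-3}$.

Integrating over translates gives the same bound for the relative measure of the exceptional $x$ in the superblock. There are $O(\log^2j)$ pairs $(\psi,B)$, so the total is summable in $j$. The lengths of the superblocks tend to zero, and the Borel–Cantelli lemma applies on every bounded interval. ∎

PROOF OF THEOREM 4.1. Fix $x$ as in Lemma 4.1 with $f(x)>0$. Fix also $\alpha$, $L>L_\alpha(x)$, and $\delta>0$, and put

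$$u_n=C_p(\alpha)f(x)^aL^{1-2a}(\ell/n)^a.$$

It suffices to find $\xi_n\ge0$ with

$$|T_n(x)-f(x)|\le(1+\delta)u_n+\xi_n,\qquad E\xi_n^p=o(u_n^p).\tag{4.3}$$

All estimates below are uniform in the level $j$ and in $\psi\in\Psi_j$.

The estimate $f_n(x;e^{\sqrt J})$ has bias $O(e^{-\alpha\sqrt J})$. It lies within $n^{-1/4}$ of its mean except with probability $O(n^{-A})$ for every $A$. The exceptional event may be ignored, since $T_n(x)=O(n)$. Off that event $\hat v$ takes one of two nonrandom values, each within $2e^{-\ell^2}$ of $f(x)$. We may therefore prove (4.3) with $\hat v$ replaced by one such value $v$, and then add the two remainders.

Let $\mu(y)=EY_{j\psi}(y)=E^*Y_{j\psi}(y)$. Under $P^*$ the variables $Y_{j\psi}(y)$ at distinct sites are independent. In the superblock of $x$ their variances differ negligibly from one. By the Berry–Esseen theorem for Poisson sums, the error in their normal approximation is $O(N_j(2^j/n)^{1/2})$, which is negligible. So Lemma 3.1 applies to these blocks under $P^*$, and Lemma 2.3 carries the resulting probability bounds over to $P$.

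*False alarms.* Put $\sigma_j=(2^j/n)^{1/2}$ and $R_j=2^jn^{2a-1}$, so that $\sigma_j=R_j^{1/2}n^{-a}$. Let

$$U_j=\sum_{i=j_0}^{j+2M}|f_n(x;2^i)-Ef_n(x;2^i)|.$$

By Bernstein's inequality, $U_j=O_E(\sigma_j\log\ell)$ and $P(U_j>\ell^2\sigma_j)$ is negligible. We claim that

$$EU_{\hat\jmath}^{\,p}=o(u_n^p).\tag{4.4}$$

Let $j'$ be the highest level with $R_j\le\ell^a$, and let $\mathcal A_j$ be the event of an alarm at $j$. Since $EU_{j'}^p=o(u_n^p)$, we need only bound $\sum_{j>j'}E[U_j^p;\mathcal A_j]$.

Suppose that the site $y$ is within $\nu\ge1$ steps of $x$ and lies in its superblock. Because $\int\psi=0$ and $\int|\psi|\le N_j^{1/2}$,

$$|\mu(y)|\le C\sigma_j^{-1}N_j^{1/2}(\nu N_j2^{-j})^\alpha\le CN_j^2\,(\nu^{2a}/R_j)^{\alpha+1/2}.\tag{4.5}$$

In particular, $|\mu(x)|\le1$ for $j>j'$.

There are $O(\ell)$ levels $j>j'$ with $R_j\le J^9$. For them $r_j=pa+O(\ell/J)$, and by the Schwarz inequality

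$$E[U_j^p;\mathcal A_j]\le n^{-ap}R_j^{p/2}\,[\ell^{2p}P(\mathcal A_j)+\text{negligible}].$$

We distinguish two cases.

- If $R_j\le J^{2as_j+2\epsilon}$, then $R_j^{p/2}\le CJ^{\rho_j+p\epsilon}$. Every alarm requires some $|Y_{j\psi}(x)|>\lambda_j$, so $P(\mathcal A_j)\le CN_jJ^{-\rho_j-2p\epsilon}$.
- If $R_j>J^{2as_j+2\epsilon}$, then (4.5) gives $|\mu|\le J^{-\epsilon/3}$ throughout the block of $x$. By Lemma 3.1(i), $P(\mathcal A_j)$ is negligible.

Together these levels contribute at most $n^{-ap}\ell^{O(1)}J^{-p\epsilon}=o(u_n^p)$.

If $R_j>J^9$, then (4.5) gives $|\mu|\le J^{-\epsilon/3}$ throughout the superblock. Its blocks are independent under $P^*$, and each is loud with probability at most $j^{-6}$. So $j^2$ of them are loud with probability at most $c_0j^{-j^2}$. By Bernstein's inequality, (a) has probability at most $2N_je^{-cJ^2}$. Thus $P(\mathcal A_j)=O(n^{-A})$ for every $A$, while $U_j=O(n)$. This proves (4.4).

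*Missed alarms.* There are nonnegative variables $\xi_{j\psi}=O_E(1)$ such that

$$|Y_{j\psi}(x)|\le\lambda_j+\xi_{j\psi}\qquad\text{off }\mathcal A_j.\tag{4.6}$$

If $|\mu(x)|<z_j$, take $\xi_{j\psi}=|Y_{j\psi}(x)-\mu(x)|$ and note that $z_j\le\lambda_j$. Otherwise apply Lemma 4.1 with $B=B_j$. Every rich block then satisfies the hypothesis of Lemma 3.1(ii). So the loudness requirements in (b) fail only on an event of negligible probability. In view of (a), we may take $\xi_{j\psi}$ to be $J$ times the indicator of that event.

*The constant.* Let $\rho$ correspond to $r=pa$, and define $h$ by $Lh^\alpha=u_n$. Then

$$n\,u_n^2\,h\,\kappa_\alpha=2\rho\ell f(x).$$

Define $j^*$ by $1\le2^{j^*}h<2$. For large $n$ this is a level, $\lambda_{j^*}\sim(2\rho\ell)^{1/2}$, and $\sigma_{j^*}$ is of the order of $u_n\ell^{-1/2}$.

Let $\tilde f$ be the estimate (1.1) at $x$ with kernel $\phi_{\beta,b}$ and $t=2^{j^*}$. Suppose that $\hat\jmath\le i\le j^*-k$. Pass from $f(x)$ to $\tilde f$, from $\tilde f$ to $f_n(x;2^{j^*-k})$, and then down to $f_n(x;2^i)$ one level at a time. Each step after the first is a multiple of a statistic formed from (4.1) at a level above $\hat\jmath$, so (4.6) applies to it. We obtain

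$$\begin{aligned}|f_n(x;2^i)-f(x)|\le{}&L2^{-j^*\alpha}\int|y|^\alpha\phi_{\beta,b}(y)\,dy+\lambda_{j^*}\sigma_{j^*}\Big(v\int\phi_{\beta,b}^2\Big)^{1/2}\\&+C2^{-k/2}u_n+O_E(\sigma_{j^*}),\end{aligned}\tag{4.7}$$

where $C$ does not depend on $k$ and the last term does not depend on $i$.

If $\beta=\alpha$ and $b=2^{j^*}h$, the first two terms on the right are

$$u_n\Big(1-\kappa_\alpha\Big/\!\int\phi_\alpha\Big)\qquad\text{and}\qquad(1+o(1))\,u_n\,\kappa_\alpha\Big/\!\int\phi_\alpha,$$

and their sum is $(1+o(1))u_n$. Take a fixed rational $\beta$ near $\alpha$, a value $b$ near $2^{j^*}h$ from a fixed finite set of rationals, and a large fixed $k$. The finitely many functions (4.1) involved are, after scaling, in every $\Psi_j$ for large $n$. The right side of (4.7) is then at most $(1+\delta)u_n+O_E(\sigma_{j^*})$.

If instead $j^*+k\le i\le\hat\jmath+2M$, then for $k$ large enough

$$|f_n(x;2^i)-f(x)|\le C2^{-k\alpha}u_n+U_{\hat\jmath}\le u_n+U_{\hat\jmath}.$$

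Since $M\to\infty$, at most one of the three exponents in (4.2) lies between $j^*-k$ and $j^*+k$. The median of three numbers lies between any two of them. So (4.3) holds with $\xi_n=U_{\hat\jmath}+O_E(\sigma_{j^*})$. ∎

**5. Optimality of the constant.** We now allow arbitrary estimates.

THEOREM 5.1. *Let $T_n$ be any sequence of estimates, and let $p\ge1$, $L>0$, and $0<\alpha_0<\alpha_0+\varepsilon<1$. There are a density $f$, continuous and positive on $(0,1)$, a Borel function $\alpha(\cdot)$ with values in $[\alpha_0,\alpha_0+\varepsilon]$, and a subset of $(0,1)$ of positive measure on which, with $\alpha=\alpha(x)$,*

$$L_\alpha(x)\le L\qquad\text{and}\qquad\mathcal R_p(T;x,\alpha)\ge(1-\varepsilon)\,C_p(\alpha)f(x)^aL^{1-2a}.$$

The density will be a sum of spikes whose shape is given by the next lemma.

LEMMA 5.1. *Let $\delta>0$. There is a Lipschitz function $\phi$ which vanishes off $[\frac13,\frac23]$, has $\int\phi=0$ and $|\phi|\le\frac16$, and equals a constant $H>0$ on a dyadic interval $I$, such that for all $\alpha$ near $\alpha_0$*

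$$|\phi(y)-\phi(y')|\le|y-y'|^\alpha,\qquad H\ge(1-\delta)\Big(\int\phi^2/\kappa_\alpha\Big)^a.$$

PROOF. Put $g=\min(\phi_{\alpha_0},1-\eta)$ and consider $(1-2\eta)[g(y)-\eta g(\eta y-2)]$. For small $\eta$ this function is Lipschitz, is constant near zero, and has integral zero. At $\alpha=\alpha_0$ its Hölder constant is below one and it satisfies the second inequality strictly.

The change $\phi(y)\mapsto c^{-\alpha_0}\phi(c(y-\frac12))$ preserves the last two facts, and for large $c$ it gives the required support and bound. The Hölder constant of a bounded Lipschitz function is continuous in $\alpha\in(0,1)$, so both inequalities persist near $\alpha_0$. ∎

*The construction.* Fix $\delta\in(0,\frac14]$, the function $\phi$, and numbers $0<s_1<s_2$ and $0<b<1$. Let $\eta<\min(\varepsilon,\frac12)$ be so small that Lemma 5.1 holds on $[\alpha_0,\alpha_0+\eta]$. Let $g_0$ be the uniform density on $[0,1)$, and let $\beta_0\equiv\alpha_0$. Generation $m$ produces a density $g_m$ and a dyadic step function $\beta_m$. It uses a large integer $D=D_m$ and

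$$S=\lceil D^b\rceil,\qquad\Delta=\lceil\log^2D\rceil,\qquad h_i=2^{-D-i\Delta}\ \ (1\le i\le S),\qquad\omega=s_1\alpha_0D^{-1}\log_2D.$$

Let $B$ now be the power of two in $[D^{s_2},2D^{s_2})$. As $D\to\infty$,

$$h_i=2^{-D(1+o(1))},\qquad h_i^{-\omega}=D^{s_1\alpha_0+o(1)},\qquad S\omega\to0.\tag{5.1}$$

The *cells* and *blocks* of stage $i$ are the dyadic subintervals of $[0,1)$ of lengths $h_i$ and $Bh_i$. For large $D$, each block of a stage $i>1$ lies within a cell of stage $i-1$, and $\beta_{m-1}$ is constant on every block. A block $W$ of stage $i$ has the exponent

$$\beta_W=\beta_{m-1}|_W+(S-i)\omega.$$

A cell $Q=[c,c+h_i)\subset W$ has the *core* $c+h_iI$ and the *spike* $Lh_i^{\beta_W}\phi((y-c)/h_i)$. It is *central* if it lies in the middle half of $W$.

Independently, mark each cell with probability $1/S$ and make each block *active* with probability $\frac12$. A cell is *reserved* if it is marked and lies in no marked cell of an earlier stage. Reserved cells are disjoint. Obtain $g_m$ from $g_{m-1}$ by adding the spikes of the reserved cells whose blocks are active.

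On the core of a central reserved cell with block $W$, put $\beta_m=\beta_W$ if $W$ is active and $\beta_m=\beta_W+\omega$ if it is not. Elsewhere put $\beta_m=\beta_{m-1}$. Then $0\le\beta_m-\beta_{m-1}\le S\omega$, and $\beta_m$ is constant on dyadic intervals of length $2^{-2D}$.

We will select one outcome in each generation and put $f=\lim g_m$ and $\alpha(x)=\lim\beta_m(x)$. Take the $D_m$ so large that, whatever the outcomes,

$$D_{m+1}\ge D_m^2,\qquad|f-g_m|\le2^{-D_m^2},\qquad\alpha(x)-\beta_m(x)\le D_m^{-2},\qquad\alpha(x)\le\alpha_0+\eta,\tag{5.2}$$

and $\sum L2^{-\alpha_0D_m}\le\eta$. All the densities which occur then lie within $\eta$ of one on $[0,1)$.

LEMMA 5.2. *Whatever the outcomes, $L_{\alpha(x)}(x)\le L$ for almost every $x\in(0,1)$.*

PROOF. By the Borel–Cantelli lemma, almost every $x$ is, for all large $m$, farther than $2^{-3D_{m-1}}$ from the multiples of $2^{-2D_{m-1}}$. Fix such an $x$ and write $\alpha=\alpha(x)$. Let $Q$ be a cell which receives a spike in generation $m$, with stage $i$, length $h$, and block $W$. Put $d_Q=\max(h,\operatorname{dist}(x,Q))$. We claim that, uniformly in $Q$ as $m\to\infty$,

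$$h^{\beta_W}\le(1+o(1))\,d_Q^{\,\alpha}.\tag{5.3}$$

This is clear if $\operatorname{dist}(x,Q)\ge2^{-3D_{m-1}}$. Otherwise $\beta_{m-1}$ has the same value on $Q$ as at $x$. By (5.2) we may replace $\alpha$ by $\beta=\beta_m(x)$, and only the case $\beta_W<\beta$ needs proof. In that case $x$ is in the core of a central reserved cell of some stage $i'\le i$, and $\beta-\beta_W\le(i-i'+1)\omega$.

If $i'=i$, the block of $x$ is inactive and so differs from $W$, whence $d_Q\ge Bh/4$. If $i'<i$, then $Q$ lies outside the reserved cell of $x$, whence $d_Q\ge2^{(i-i')\Delta}h/3$. In both cases (5.1) gives $h^{\beta_W-\beta}\le(d_Q/h)^{\alpha_0}$ for large $m$, and (5.3) follows.

Let $\Gamma_m=g_m-g_{m-1}$ and $t=|y-x|$. If $x$ and $y$ lie in one cell with a spike, then Lemma 5.1 and (5.3) give

$$|\Gamma_m(y)-\Gamma_m(x)|\le(1+o(1))Lt^\alpha.\tag{5.4}$$

If they do not, each of $\Gamma_m(x)$ and $\Gamma_m(y)$ is either zero or comes from a cell with $d_Q\le3t$. Then (5.4) follows from $|\phi|\le\frac16$.

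Finally, $\Gamma_m$ is bounded by $L2^{-\alpha_0D}$ and has Lipschitz constant $O(2^{2D})$. So the left side of (5.4) is $O(2^{-\alpha_0D/2}t^\alpha)$ unless

$$2^{-3D/(1-\alpha)}\le t\le2^{-\alpha_0D/2}.$$

These ranges are disjoint for large $m$, and each fixed $g_m$ is Lipschitz near $x$. Summing over $m$ and letting $t\to0$ completes the proof. ∎

The next lemma combines the two-point argument of [1] and [10] with a sparse mixture of the kind used in [8].

LEMMA 5.3. *Suppose that $0<\rho_1<(1-\eta)\rho_2$, $\rho_2<\rho_3$, $0<\theta\le1$, and*

$$s_2<(1+\theta)(b-\theta\rho_2).\tag{5.5}$$

*If $D_m$ is large enough, generation $m$ has an outcome and a set $F_m$ of measure at least $|I|/16$ with the following property, whatever the later outcomes. Each $x\in F_m$ lies in a cell, of length $h$ and exponent $\beta=\beta_W$, such that for*

$$n=\Big\lceil\frac{2\rho_1\log D}{L^2h^{2\beta+1}\int\phi^2}\Big\rceil,\qquad u=LHh^\beta,$$

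*one of the following holds:*

(A) $\alpha(x)\ge\beta$ *and* $P_f\{|T_n(x)-f(x)|\ge(1-2\delta)u\}\ge1-2\delta$;

(B) $\alpha(x)\ge\beta+\omega$ *and* $P_f\{|T_n(x)-f(x)|\ge\delta u/2\}\ge D^{-\rho_3}$.

PROOF. Let $x$ lie in the core of a central cell $Q$ of stage $i$, with block $W$. Condition on $Q$ being reserved, on all choices at earlier stages, and on all choices outside $W$. Let $g$ be $g_{m-1}$ plus the spikes outside $W$; it is now fixed. Let $g'$ be $g$ plus the spikes of stage $i$ in $W$. Thus $g'=g$ if $W$ is inactive, and $g'(x)=g(x)+u$ if it is active.

We first show that $f$ may be replaced by $g'$. The difference $g_m-g'$ consists of later spikes in $W$, and it vanishes at $x$. By (5.1) it is at most $Lh^\beta2^{-\alpha_0\Delta}D^{O(1)}$. Hence $n\int(g_m-g')^2=O(D^{-A})$ for every $A$. Together with (5.2), this shows that samples of size $n$ from $f$ and from $g'$ are $O(D^{-A})$ apart in total variation, and that $f(x)-g'(x)=o(u)$.

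Let $P_0$ be the law of a sample from $g$. Let $P_1$ be the law of a sample from $g'$, averaged over the marks with $W$ active. For a cell $Q'\subset W$ of stage $i$, let $e_{Q'}$ be its spike divided by $g$, and put $\Lambda_{Q'}=\prod_k(1+e_{Q'}(X_k))$. Spikes have integral zero, so in both the fixed and the Poisson models the likelihood ratio is

$$\Lambda=\Lambda_Q\Lambda',\qquad\Lambda'=\prod_{Q'\ne Q}\big[1+S^{-1}(\Lambda_{Q'}-1)\big].$$

Under $P_0^*$ the $\Lambda_{Q'}$ are independent with mean one. The $e_{Q'}$ tend to zero uniformly, so for large $D$ and all $\vartheta\in(0,1]$,

$$E_0^*\Lambda_{Q'}^{1+\vartheta}=\exp\Big\{n\int g\,\big[(1+e_{Q'})^{1+\vartheta}-1-(1+\vartheta)e_{Q'}\big]\Big\}\le D^{\vartheta(1+\vartheta)\rho_2}.\tag{5.6}$$

For $y\ge-1$ we have $(1+y)^{1+\theta}\le1+(1+\theta)y+|y|^{1+\theta}$. Therefore, by (5.5),

$$E_1^*(\Lambda')^\theta=E_0^*(\Lambda')^{1+\theta}\le\exp\{2BS^{-1-\theta}D^{\theta(1+\theta)\rho_2}\}\to1.$$

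Thus $\Lambda'$ is bounded in $P_1^*$-probability. Also $E_1^*\Lambda_Q^\vartheta=E_0^*\Lambda_Q^{1+\vartheta}$. Markov's inequality and (5.6) with small $\vartheta$, followed by Lemma 2.3, now give

$$P_1(\Lambda>D^{\rho'})\to0\qquad\text{for every }\rho'>\rho_2.\tag{5.7}$$

The convergence is uniform in $x$ and in the conditioning.

Let $F$ be the event $|T_n(x)-g(x)|\ge\delta u$. Suppose first that $P_1(F)\le\delta/2$. Given that $W$ is active, we then have $P_{g'}(F)\le\delta$ with probability at least $\frac12$, and this implies (A). Suppose next that $P_1(F)>\delta/2$. Then (5.7), with $\rho'<\rho_3$, gives

$$P_0(F)\ge(\delta/2-o(1))D^{-\rho'}\ge2D^{-\rho_3},$$

and (B) holds whenever $W$ is inactive. In either case $x$ has the required property with conditional probability at least $\frac14$.

At each stage the central cores have total measure $|I|/2$. A cell of stage $i$ is reserved with probability $S^{-1}(1-S^{-1})^{i-1}$, and these probabilities sum to more than $\frac12$. So the set of points with the required property has expected measure at least $|I|/16$, and some outcome attains this value. ∎

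PROOF OF THEOREM 5.1. Let $r=pa(\alpha_0)$, and define $s$ and $\rho$ by (2.1). Choose

$$\rho_1<\rho_2<\rho_3<rs_1<rs_2<\rho,$$

with $\rho_1$ near $\rho$. Since $s_2<s$, Lemma 2.2 provides $\theta$ and $b<1$ which satisfy (5.5). Take $\eta$ so small that $\rho_1<(1-\eta)\rho_2$ and

$$\rho_3/p<s_1\alpha_0/(2\alpha_0+2\eta+1).\tag{5.8}$$

Select the outcomes by Lemma 5.3. The set $\limsup F_m$ has measure at least $|I|/16$. Let $x$ be a point of it which satisfies Lemma 5.2, and write $\alpha=\alpha(x)$.

Along the generations with $x\in F_m$ we have $\beta\to\alpha$ and $\ell=\log\log n\sim\log D$. So Lemma 5.1 gives

$$\liminf\,(n/\ell)^{a(\beta)}u\ge(1-\delta)L^{1-2a}(2\rho_1/\kappa_\alpha)^a.$$

If (A) occurs infinitely often, it follows that

$$\mathcal R_p(T;x,\alpha)\ge\mathcal R_1(T;x,\alpha)\ge(1-2\delta)^3L^{1-2a}(2\rho_1/\kappa_\alpha)^a.\tag{5.9}$$

In case (B) the normalization contains the further factor

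$$(n/\ell)^{a(\alpha)-a(\beta)}\ge c\,h^{-\omega/(2\beta+2\omega+1)}\ge D^{s_1\alpha_0/(2\alpha_0+2\eta+1)+o(1)}.$$

By (5.8) this outweighs $D^{-\rho_3/p}$. So if (B) occurs infinitely often, $\mathcal R_p(T;x,\alpha)=\infty$.

Since $|f(x)-1|\le\eta$ and $|\alpha-\alpha_0|\le\eta$, the theorem follows on taking $\delta$, $\rho-\rho_1$, and $\eta$ small enough. ∎

The rule of Section four depends on $p$. This cannot be avoided, because the rate in (1.4) is not attainable in the sense of $O_E$.

COROLLARY 5.1. *For any estimates $T_n$ there are a density $f$ and a set of positive measure, at each point $x$ of which $f(x)>0$ and, for some $\alpha\in(0,1)$, $L_\alpha(x)<\infty$ but $T_n(x)-f(x)$ is not $O_E((\log\log n/n)^a)$.*

PROOF. Take $s_1=\frac14$, $s_2=\frac12$, $b=\frac34$, and $\delta=\frac14$. Let $k_m$ be a sequence in which every positive integer occurs infinitely often. In generation $m$, apply Lemma 5.3 with $(\rho_1,\rho_2,\rho_3)=(k_m,2k_m,3k_m)$ and with $\theta$ small enough for (5.5).

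Let $E_k$ be the set of points which lie in infinitely many $F_m$ with $k_m=k$. Each $E_k$ has measure at least $|I|/16$, and hence so does $\limsup E_k$. Let $x$ lie in infinitely many $E_k$ and satisfy Lemma 5.2.

If (B) occurs infinitely often for one of these $k$, then $\mathcal R_p=\infty$ for every $p$ large enough to satisfy (5.8) with $\rho_3=3k$. Otherwise (5.9) holds with arbitrarily large $\rho_1$, and $\mathcal R_1=\infty$. ∎

**6. Concluding remark.** The exponent in Theorem 5.1 varies with $x$, though within an arbitrarily short interval. We make no claim that (1.4) is best possible when a single exponent serves at every point. Nor have we treated $\alpha\ge1$. As in [13], the rule involves auxiliary sequences which are somewhat arbitrary. Ours were chosen for the convenience of the proof, and Theorem 5.1 shows that no other choice could improve the constant.

## REFERENCES

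[1] BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

[2] BROWN, L. D., LOW, M. G. and ZHAO, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25** 2607–2625.

[3] BUTUCEA, C. (2001). Exact adaptive pointwise estimation on Sobolev classes of densities. *ESAIM Probab. Statist.* **5** 1–31.

[4] CAI, T. T. and LOW, M. G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.* **33** 184–213.

[5] DONOHO, D. and JIN, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.

[6] GACH, F., NICKL, R. and SPOKOINY, V. (2013). Spatially adaptive density estimation by localised Haar projections. *Ann. Inst. H. Poincaré Probab. Statist.* **49** 900–914.

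[7] HALL, P., KERKYACHARIAN, G. and PICARD, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* **26** 922–942.

[8] INGSTER, YU. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6** 47–69.

[9] KOROSTELEV, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38** 737–743.

[10] LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[11] LEPSKI, O. V., MAMMEN, E. and SPOKOINY, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** 929–947.

[12] LEPSKI, O. V. and SPOKOINY, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25** 2512–2546.

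[13] WOODROOFE, M. (1970). On choosing a delta-sequence. *Ann. Math. Statist.* **41** 1665–1671.
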